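# How Model Error Sets the Amount of Data Needed to Certify Perception-Based Safe Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust output control barrier functions keep an uncertain system safe as long as its state estimates are accurate. We ask how many labeled states are needed to certify a black-box perception pipeline of which only a Lipschitz constant $\Lambda$ is known. We consider control-affine systems with $n$ states, $m$ independent inputs in a Euclidean ball, worst-case bounded model error, a fixed frame rate and a finite horizon. We assume that a barrier function is given and that safety requires feedback.

If the model error can depend on the entire control law, order $\Lambda^n$ labels are necessary and sufficient. If the controller has private randomness, the exponent is governed by the size of the model error. Suppose that the input matrix has equal singular values, and that the error is additive and of size $\Delta\in(0,1]$ relative to the control authority. Then the exponent as $\Lambda\to\infty$ is $n-m+\Theta(m\Delta^2)$, and it is $n-m(1-\Delta^2)+o(m)$ for large $m$. The upper bounds use a short random maneuver before each frame. The lower bounds hold for all adaptive tests and all controllers.

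For fully actuated systems with a random initial state, a Lipschitz expert and short frames, we also bound the number of simulated expert demonstrations that suffice. In this bound, $n$ appears only multiplied by the squared model and estimation error.

## 1 Introduction

A robot that steers by camera is only as safe as the network that turns its images into state estimates. Lindemann et al. [1] guarantee safety with robust output control barrier functions (ROCBFs), given bounds on the model error and on the estimation error. The second bound must hold at every state, while a learned estimator can be evaluated at finitely many. The standard remedy is to sample a net and interpolate with a Lipschitz constant $\Lambda$. This takes order $\Lambda^n$ samples, and $\Lambda$ can be very large for a camera followed by a deep network.

A random test set is much cheaper, but it only shows that the estimator is wrong on a set of small volume. The model error may steer the system into that set. In this paper, we determine how well a controller can prevent this. The two uncertainties of [1] turn out to be coupled: the squared relative model error controls the exponent of the data needed for perception.

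### 1.1 Related Work

**Uniform guarantees:** Barrier functions that tolerate bounded estimation errors were proposed in [2]. The work in [1] adds model errors and learns the barrier from demonstrations. Both rely on dense data. Dean and Recht [3] show by example that errors on a null set can destabilize a linear controller, and they derive uniform error bounds from dense sampling. In [4], measurements arrive continuously and only the boundary of the safe set is sampled densely. These works do not determine how much data the best controller needs.

**Statistical guarantees:** Conformal prediction was applied to perception in [5] and to barrier functions under policy updates in [6]. Koochakzadeh and Makin [7] obtain sharp rates for certifying a controller from expert episodes. Their bounds require a coefficient that compares the deployed and logged distributions, and they show that passive data cannot in general supply it. Here, the controller creates this coverage itself, against worst-case model error.

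**Randomization:** Noise is injected into demonstrations in [8], and into observations to resist adaptive attacks in [9]. Our proofs borrow three ideas. Absorbing a perturbation into later noise is the shifting argument of [10]. An adversary who slightly biases every digit of a random number is a source in the sense of Santha and Vazirani [11]. Our Gaussian maneuver is, in logarithmic time, the minimum-power stabilizer of an unstable pole [12].

Davie [13, Lemma 3.3] showed that a Brownian path spends little time in a small open set, even after any 1-Lipschitz perturbation. Bounded inputs cannot produce Brownian paths, and our results quantify what they can achieve instead.

### 1.2 Contributions

We work with a finite horizon, a fixed frame rate and a given barrier function, under Assumptions 1–3 below.

- We show that a net of order $\Lambda^n$ is optimal when a fixed control law has to be safe for all admissible models, as in [1] (Theorem 1).
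- We bound the optimal exponent under private randomness from both sides (Theorem 2). For equal singular values and additive error, the bounds give $n-m+\Theta(m\Delta^2)$, and the constant tends to one as $m\to\infty$ for fixed $\Delta$. In particular, any nonzero additive model error rules out a number of labels independent of $\Lambda$.
- For fully actuated systems with a random initial state, we give conditions under which polynomially many expert demonstrations suffice. The main one is that the errors are $O(n^{-1/2})$ (Theorem 3).

We do not determine the exact exponent for fixed $m$. Proofs are given in the appendices.

## 2 Background and Problem Formulation

All norms are Euclidean or induced by the Euclidean norm. On the interval $[0,T]$, consider
$$\dot x=F(x,t)+G(x,t)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U:=\{u\in\mathbb R^m:\|u\|\le1\}.\tag{1}$$

**Assumption 1.** We know bounded $L$-Lipschitz models $\hat F(x)$ and $\hat G(x)$, and constants $\Delta_F>0$ and $\Delta_G\ge0$. We have $m\le n$, and the $m$ singular values of $\hat G(x)$ lie in $[g,\bar g]$ with $g>0$.

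A pair $(F,G)$ is *admissible* if it is measurable in $t$, locally Lipschitz in $x$ uniformly in $t$, and satisfies $\|F-\hat F\|\le\Delta_F$ and $\|G-\hat G\|\le\Delta_G$. Let $M$ bound the speed of all admissible trajectories. The relative model error is measured by
$$\Delta_-:=\min\{1,\Delta_F/\bar g\},\qquad \Delta_+:=(\Delta_F+\Delta_G)/g .$$

Frames arrive at times $t_i:=i\tau$ for $1\le i<H$, where $T=H\tau$. The controller receives $y_i:=E(x(t_i))$. The *pipeline* $E:\mathbb R^n\to\mathbb R^n$ is the camera followed by the estimator, i.e., $\hat X\circ Y$ in the notation of [1]. We only know that $E$ is $\Lambda$-Lipschitz, where $\Lambda\ge1$. Frame $i$ is *accurate* if $\|y_i-x(t_i)\|\le\Delta_X$, for a given tolerance $\Delta_X>0$.

Let $\mathcal S$ be the safe set. For a $C^1$ function $h$ and an extended class $\mathcal K$ function $\alpha$, define as in [1]
$$B(x,u):=\langle\nabla h(x),\hat F(x)+\hat G(x)u\rangle+\alpha(h(x))-\|\nabla h(x)\|(\Delta_F+\Delta_G\|u\|).$$
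Initial states lie in $\mathcal C:=\{h\ge0\}$.

**Assumption 2.** For some $a>0$, the set $\mathcal D:=\{h\ge-a\}$ is compact and contained in $\mathcal S$. On $\mathcal D$ we have $\|\nabla h\|\le L_h$, where $L_hM\tau\le a/5$. We know a Borel map $\kappa:\mathbb R^n\to\mathcal U$ such that $B(x,\kappa(y))\ge0$ whenever $x\in\mathcal D$ and $\|x-y\|\le\Delta_X+M\tau$.

The last condition is what a ROCBF provides when its error bound is enlarged by the motion during one frame. The next assumption says that perception is needed, and it is used only for lower bounds.

**Assumption 3.** There are $p_0,d_0>0$ and a distribution $\mu$ on $\mathcal C$ with bounded density that have the following property. For every open-loop input, the nominal trajectory from $x_0\sim\mu$ reaches distance $d_0$ from $\mathcal S$ by time $T$ with probability at least $p_0$.

**Definition 1.** A *scheme with $N$ labels* draws a random seed and evaluates $E$ at $N$ states, which it may choose adaptively. It then rejects, or it accepts and returns a controller. The controller may be any measurable causal function of the seed, the labels and the frames. The scheme must accept whenever $\sup_x\|E(x)-x\|\le\Delta_X/2$.

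Say that the system *fails* if it leaves $\mathcal S$ by time $T$. The *public risk* and the *private risk* of a scheme are, respectively,
$$\sup_E\ \mathbb P(\text{accept, and some }(F,G,x_0)\text{ fails}),\qquad \sup_{E,F,G,x_0}\mathbb P(\text{accept and fail}).$$
Here $E$ is $\Lambda$-Lipschitz, $(F,G)$ is admissible and $x_0\in\mathcal C$.

The public risk has the order of quantifiers used in [1], where the model is chosen after the control law is fixed. Under the private risk, the model error can react to the state arbitrarily fast, but it does not know the seed.

**Problem 1.** Let $N_{\rm pub}(\Lambda)$ and $N_{\rm priv}(\Lambda)$ be the least numbers of labels that achieve public and private risk at most $\delta$. Determine their growth as $\Lambda\to\infty$, with all other data fixed.

## 3 Safe Control with Random Probing

The barrier function leaves us free to choose the input during a short time before each frame. Let $\gamma:=-\alpha(-a/5)>0$.

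**Lemma 1.** Let Assumptions 1 and 2 hold, and let $0<\eta\le\gamma/(\gamma+L_hM)$. Suppose that $u=\kappa(y_i)$ on $[t_i,t_i+(1-\eta)\tau)$ for each frame $i$, and that $u\in\mathcal U$ is arbitrary at other times. If $x_0\in\mathcal C$ and all frames are accurate, then the system does not fail.

We use this time to randomize the state at which the next image is taken. A *probe* is a random signal $v:[0,1]\to\mathcal U$. Against a disturbance $w$, it produces the displacement
$$Z:=\int_0^1(v(t)+w(t))\,dt .$$
One random step is not enough, because $w$ can round its endpoint to a coarse lattice. Fresh randomness is needed at every scale. Define
$$b_+(\Delta):=\min\{m,\ C_0m\Delta^2,\ (\sqrt m\,\Delta+1)^2\},$$
where $C_0$ is a universal constant. Let $A^r$ denote the closed $r$-neighborhood of a set $A$.

**Proposition 1.** Let $\Delta,\delta'>0$ and $b>b_+(\Delta)$. For every sufficiently small $r$, there is a probe such that
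$$\mathbb P(Z\in A)\le\delta'+r^{-b}\operatorname{vol}(A^r)\tag{2}$$
for every Borel set $A\subseteq\mathbb R^m$ and every nonanticipating function $w$ of the probe with $\|w(t)\|\le\Delta$.

Thus the disturbance can amplify the volume of a set at resolution $r$ by at most $r^{-b}$. A test set bounds the volume on which $E$ is wrong, which leads to the next result.

**Proposition 2.** Let Assumptions 1 and 2 hold, let $\delta\in(0,1)$, and let $\beta>n-m+b_+(\Delta_+)$. Then $N_{\rm priv}(\Lambda)\le\Lambda^\beta$ for all large $\Lambda$.

## 4 The Amount of Data Needed for Certification

### 4.1 Public Randomness

We first show that dense data are unavoidable when the model error can depend on the seed.

**Theorem 1.** Let Assumptions 1–3 hold and let $\delta\in(0,1)$. Then $N_{\rm pub}(\Lambda)=\Theta(\Lambda^n)$.

### 4.2 Private Randomness

To show that Proposition 2 cannot be improved much, we construct a model error that steers the system into a small set without knowing the input. Define
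$$b_-(\Delta):=\max\{c_0m\Delta^2,\ m(\Delta^2-\varepsilon_m)\}.$$
Here $c_0>0$ is a universal constant, and $\varepsilon_m$ is a universal sequence that tends to zero.

**Proposition 3.** Let Assumption 1 hold, let $x_0$ have a bounded density with compact support, and let $\beta<n-m+b_-(\Delta_-)$. For small $r$, there are a random closed set $\mathcal K$ and a random admissible model $(F,G)=(\hat F+w,\hat G)$, independent of $x_0$, such that:

1. $\mathbb P(z\in\mathcal K^r)\le r^\beta$ for every $z\in\mathbb R^n$.
2. For every fixed input, $\mathbb P(x(t_i)\in\mathcal K\text{ for all frames }i)\ge1-o(1)$.
3. The trajectory stays within $o(1)$ of the nominal trajectory with the same input and initial state.

The terms $o(1)$ tend to zero with $r$, uniformly in the input.

A pipeline that goes blank on $\mathcal K$ passes any small test set with high probability, and it leaves the controller without information. This gives our main result.

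**Theorem 2.** Let Assumptions 1–3 hold and let $0<\delta<p_0$. Then
$$n-m+b_-(\Delta_-)\le\liminf_{\Lambda\to\infty}\frac{\log N_{\rm priv}(\Lambda)}{\log\Lambda}\le\limsup_{\Lambda\to\infty}\frac{\log N_{\rm priv}(\Lambda)}{\log\Lambda}\le n-m+b_+(\Delta_+).$$
Suppose in addition that $g=\bar g$, $\Delta_G=0$ and $\Delta:=\Delta_F/g\le1$. Then both limits are $n-m+\Theta(m\Delta^2)$, with universal constants. Both are also
$$n-m(1-\Delta^2)+o(m),$$
where the error is uniform over all such systems as $m\to\infty$.

Each unactuated direction therefore costs a full factor of $\Lambda$, while each actuated direction costs about $\Lambda^{\Delta^2}$. For $n=m=6$ and $\Delta=0.1$, the exponent falls from $6$ to less than $1.6$. For $n=m=100$ and the same $\Delta$, it falls from $100$ to at most $4$.

### 4.3 Expert Demonstrations in High Dimensions

Proposition 2 covers every initial state, and its constants can be exponential in $n$. We now let $x_0$ be drawn from a distribution $\mu_0$ on $\mathcal C$ and test $E$ along demonstrations.

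Set $J:=\lceil\log_2(4\Lambda/\Delta_X)\rceil$. The controller is that of Lemma 1 with the $J$-step probe of Section 5. A *demonstration* is a trajectory of the nominal model from $x_0\sim\mu_0$ under the same controller, with two changes. The expert applies $\kappa$ to the true state, and it draws its probe steps from the slightly wider density $q$ of Section 5. We accept if the error of $E$ is at most $\Delta_X/2$ at all frames of all demonstrations.

**Theorem 3.** Let Assumptions 1 and 2 hold with $m=n$, let $\kappa$ be $L_\kappa$-Lipschitz, and let $\eta$ be as in Lemma 1. Write $\bar\Delta:=\Delta_F+\Delta_G+\Delta_X$. There are $c,C>0$, depending only on $(g,\bar g,L,M,L_\kappa,\eta)$, such that the following holds whenever $\tau,\bar\Delta\le c$. For a suitable probe parameter $s$ and every $\delta\in(0,1)$,
$$N\ge(H/\delta)^2\log(1/\delta)\exp\!\big(C\bar\Delta^2(nH+nJ+HJ)\big)$$
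independent demonstrations give $\mathbb P(\text{accept and fail})\le\delta$ for every $\Lambda$-Lipschitz $E$ and every admissible $(F,G)$. The probability includes $x_0\sim\mu_0$.

Fix $H$, $\delta$ and the listed constants. If $\bar\Delta=O(n^{-1/2})$ and $\Lambda/\Delta_X$ is polynomial in $n$, then polynomially many demonstrations suffice. No stability assumption is needed.

## 5 Algorithmic Implementation

### 5.1 The Algorithm

1. Evaluate $E$ at $N$ uniformly drawn states (Proposition 2) or along $N$ demonstrations (Theorem 3).
2. Reject if any error exceeds $\Delta_X/2$.
3. Otherwise, hold $u=\kappa(y_i)$ after frame $i$, and hold $u=0$ before the first frame.
4. During the last $\eta\tau$ time units before each frame, replace this input by a fresh probe, rescaled in time.

### 5.2 Construction of the Probes

**Step probe:** Fix a nonnegative $\psi\in C^2(\mathbb R)$ that is supported in $[1/2,3/4]$ and has $\int\psi^2=1$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$, and let $s\in(0,1/8]$. Let $p$ and $q$ be the densities of $\rho\theta$ when the independent radius $\rho$ has density
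$$\psi^2\qquad\text{and}\qquad\frac{\psi^2+\tfrac43s^2\mathbf 1_{[1/4,1]}}{1+s^2},$$
respectively. The probe applies independent values $\zeta_1,\dots,\zeta_J\sim p$ on consecutive intervals $I_j$ of length $2^{-j}$, and it is zero afterwards.

**Gaussian probe:** Use the logarithmic time $\sigma:=-\log(1-t)$. For a Brownian motion $W$ in $\mathbb R^m$, let
$$dV=-V\,d\sigma+\sqrt{2/m}\,dW,\qquad V_0=0.$$
The probe is $V/\max\{1,\|V\|\}$ for $\sigma\le\Sigma$, and it is zero afterwards.

Neither probe uses the state. Both vary on time scales down to about $1/\Lambda$, so the savings in data require actuator bandwidth.

### 5.3 An Example

The assumptions can hold together in every dimension and for every $\Delta\in(0,1)$. Let $\hat F(x)=x/\max\{1,\|x\|\}$, $\hat G=I$, $\Delta_F=\Delta$ and $\Delta_G=0$. With $R_0:=(1-\Delta)/4$, take
$$h=R_0^2-\|x\|^2,\qquad a=3R_0^2,\qquad \mathcal S=\mathcal D,\qquad\kappa(y)=-y/\max\{\|y\|,R_0/2\}.$$

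Suppose that $\Delta_X+M\tau\le R_0^2/2$. Then $B-\alpha(h)\ge R_0^2$ for $R_0/2\le\|x\|\le2R_0$, and $B-\alpha(h)\ge-1$ for smaller $\|x\|$. Assumption 2 follows for small $\tau$ and any $\alpha$ with $\alpha(-a)\ge-R_0^2$ and $\alpha(3R_0^2/4)\ge1$.

Nominal trajectories with a common input separate like $e^t$ inside the unit ball. Hence Assumption 3 holds with uniform $\mu$ and $p_0=d_0=1/2$ once $T\ge\log(4/R_0)$.

## 6 Conclusion and Summary

We have studied how many labels certify a Lipschitz perception pipeline under worst-case model error. Dense nets are optimal when the model error knows the whole control law. With private randomness, equal singular values and additive error, the exponent is $n-m+\Theta(m\Delta^2)$, with an asymptotically exact constant. The results concern a finite horizon and a fixed frame rate. The exact exponent for fixed $m$, and the case of continuous measurements, remain open.

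## Appendix

Throughout, $R$ is such that all admissible trajectories from the initial states under consideration stay in the ball $\{\|x\|\le R\}$ on $[0,T]$.

### A Proof of Lemma 1

While $x\in\mathcal D$, we have $|\dot h|\le L_hM$. Thus $h$ changes by at most $a/5$ in time $\tau$, and it suffices to show $h(x(t_i))\ge-3a/5$ for all $i$. This holds for $i=1$. It passes from $i$ to $i+1$ if $h(x(t_i))\ge-2a/5$.

Otherwise, $h\in[-4a/5,-a/5]$ until the next frame. While $\kappa(y_i)$ is held, we have $\|x(t)-y_i\|\le\Delta_X+M\tau$, and hence
$$\dot h\ge B(x,\kappa(y_i))-\alpha(h)\ge\gamma.$$
The net change of $h$ is at least $(1-\eta)\tau\gamma-\eta\tau L_hM\ge0$. ∎

### B Proof of Proposition 1

**Lemma 2.** We have $\int p^2/q\le1+s^2$. For $\|\xi\|\le s$, we have $\int p(z-\xi)^2/q(z)\,dz\le e^{Cms^2}$ with a universal constant $C$.

*Proof:* The first claim follows from $p\le(1+s^2)q$. For the second, write $\zeta=\rho\theta\sim p$ and note that $\|\zeta+\xi\|\in[3/8,7/8]$. The integral equals $\mathbb E[p(\zeta)/q(\zeta+\xi)]$, which is at most
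$$(1+s^2)\,\mathbb E\left[\frac{\psi(\rho)^2}{\psi(\|\zeta+\xi\|)^2+s^2}\Big(\frac{\|\zeta+\xi\|}{\rho}\Big)^{m-1}\right].\tag{3}$$
The last factor is at most $\exp(X+2ms^2)$, where $X:=(m-1)\langle\xi,\theta\rangle/\rho$.

Put $e:=\psi(\|\zeta+\xi\|)-\psi(\rho)=\psi'(\rho)\langle\xi,\theta\rangle+O(s^2)$. Then
$$\frac{\psi^4}{(\psi+e)^2+s^2}\le\psi^2-2\psi e+Cs^2 .$$
For $|e|\le\psi/2$, this is a Taylor expansion. Otherwise $\psi=O(s)$, and every term is $O(s^2)$. Hence (3) is at most
$$(1+s^2)e^{2ms^2}\int_{1/2}^{3/4}\mathbb E_\theta\big[(\psi^2-2\psi\psi'\langle\xi,\theta\rangle+Cs^2)e^X\big]\,d\rho .$$

On the sphere, $\mathbb Ee^{\lambda\langle\xi,\theta\rangle}\le e^{\lambda^2s^2/(2m)}$ and $\mathbb E\langle\xi,\theta\rangle^4\le3s^4/m^2$. Thus $\mathbb E_\theta e^X\le e^{2ms^2}$. Symmetry and the Cauchy–Schwarz inequality give
$$\big|\mathbb E_\theta[\langle\xi,\theta\rangle e^X]\big|=\mathbb E_\theta[\langle\xi,\theta\rangle\sinh X]\le2m\,\mathbb E_\theta[\langle\xi,\theta\rangle^2\cosh X]\le4s^2e^{4ms^2}.$$
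So (3) is at most $(1+Cs^2)e^{6ms^2}$. ∎

We use the lemma as follows. Let $\zeta_j\sim p$ be independent, and let $\zeta_j':=\zeta_j+\xi_j$, where $\xi_j$ is a function of the earlier steps and $\|\xi_j\|\le s$. The earlier $\zeta$'s can be recovered from the earlier $\zeta'$'s. Therefore $\zeta'$ has density $\prod_jp(\zeta_j'-\xi_j)$.

Suppose that $k_0$ of the shifts vanish identically and that there are $k_1$ others. Apply Cauchy–Schwarz, and integrate the squared likelihood ratio starting from the last variable. This gives
$$\mathbb P(\zeta'\in A)^2\le e^{Cms^2k_1}(1+s^2)^{k_0}\,q^{\otimes}(A).\tag{4}$$

We now treat the three terms of $b_+$.

**The case $b>m$.** If $A$ is nonempty, then $\operatorname{vol}(A^r)\ge cr^m$, and (2) is trivial for small $r$. We take $C_0\ge256$, so the next case is needed only for $\Delta\le1/16$.

**The case $b>C_0m\Delta^2$.** Use the step probe with $s=2\Delta$ and $J=\lceil\log_2(1/r)\rceil$. Let $\bar w_j$ be the mean of $w$ on $I_j$, and let $\bar w_0=0$. Set $\xi_j:=2\bar w_{j-1}$ and $Z':=\sum_j2^{-j}\zeta_j'$.

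The difference $Z-Z'$ is the integral of $w$ from the start of $I_J$ onward. Hence $\|Z-Z'\|\le2\Delta2^{-J}\le r$. Under $q^\otimes$, the sum $Z'$ has density at most $2^m\sup q$. By (4) and the inequality $\sqrt x\le\delta'+x/\delta'$,
$$\mathbb P(Z\in A)\le\mathbb P(Z'\in A^r)\le\delta'+\frac{2^m\sup q}{\delta'}\,e^{4Cm\Delta^2J}\operatorname{vol}(A^r).$$
This implies (2) for small $r$ if $C_0\ge4C/\log2$.

**The case $b>(\sqrt m\Delta+1)^2$.** Use the Gaussian probe with $e^{-\Sigma}=r/\log(1/r)$. We count the saturation as part of the disturbance and set
$$\phi:=\sqrt{2m}\,(w+v-V),\qquad Z':=\frac1{\sqrt{2m}}\int_0^\Sigma e^{-\sigma}(dW+\phi\,d\sigma).$$
We have $d(e^{-\sigma}V)=-2e^{-\sigma}V\,d\sigma+\sqrt{2/m}\,e^{-\sigma}dW$, which gives
$$\|Z-Z'\|\le e^{-\Sigma}(\|V_\Sigma\|/2+\Delta).$$
This is at most $r$ with probability $1-o(1)$.

Next, $\frac12\|\phi\|^2\le m(\Delta+(\|V\|-1)_+)^2$. In stationarity, $\sqrt m\,V$ is a standard Gaussian vector $\Gamma$, and
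$$\mathbb E(\|\Gamma\|-\sqrt m)_+^2\le\operatorname{Var}\|\Gamma\|\le1.$$
So the stationary mean of the bound on $\frac12\|\phi\|^2$ is at most $(\sqrt m\Delta+1)^2$. Fix $b'$ strictly between this number and $b$. By the ergodic theorem for $V$, we have $\frac12\int_0^\Sigma\|\phi\|^2<b'\Sigma$ with probability $1-o(1)$, uniformly in $w$.

Set $\phi$ to zero once this integral reaches $b'\Sigma$. This changes $Z'$ with probability $o(1)$. By Girsanov's theorem, $W+\int\phi$ is a Brownian motion under the measure $\mathbb Q$ defined by
$$\frac{d\mathbb P}{d\mathbb Q}=\exp\Big(\int\langle\phi,dW\rangle+\frac12\int\|\phi\|^2\Big).$$
By Chebyshev's inequality, the stochastic integral exceeds $\Sigma^{2/3}$ with $\mathbb P$-probability $o(1)$. Under $\mathbb Q$, the vector $Z'$ is Gaussian with covariance $(1-e^{-2\Sigma})I/(4m)$. Therefore
$$\mathbb P(Z\in A)\le o(1)+C_me^{b'\Sigma+\Sigma^{2/3}}\operatorname{vol}(A^r),$$
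which implies (2). ∎

### C Proof of Proposition 2

Choose $b$, and $\eta$ as in Lemma 1, such that $\ell:=\eta\tau$ satisfies
$$b_+(\Delta_++2LM\ell/g)<b<\beta-n+m.$$
Put $r_0:=\Delta_X/(4\Lambda)$ and $r:=r_0/(2\ell\bar g)$. Use the probe of Proposition 1 with $\delta'=\delta/(2H)$. Draw $N=\lfloor\Lambda^\beta\rfloor$ test states uniformly from the ball of radius $R+1$.

Let $\mathcal W$ be the subset of this ball on which the error of $E$ exceeds $\Delta_X/2$. If its relative volume exceeds $\log(1/\delta)/N$, we accept with probability at most $\delta$. We may thus assume that $\operatorname{vol}(\mathcal W)\le C/N$.

Condition on the past at the start of the probe before frame $i$. Let $\bar x$ be the state at that time, let $G_0:=\hat G(\bar x)$, and let $G_0^+$ be its pseudoinverse. Define
$$\pi(x):=\ell^{-1}G_0^+\big(x-\bar x-\ell\hat F(\bar x)\big).$$
Then $\pi(x(t_i))$ is the displacement $Z$ for the nonanticipating disturbance
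$$w=G_0^+\big[F(x,t)-\hat F(\bar x)+(G(x,t)-G_0)u\big],\qquad\|w\|\le\Delta_++2LM\ell/g .$$

Let $A$ be the image under $\pi$ of the compact set $\{\|x\|\le R:\|E(x)-x\|\ge\Delta_X\}$. Since $E-\mathrm{id}$ is $2\Lambda$-Lipschitz, the open $r_0$-ball around each point of that set lies in $\mathcal W$ for large $\Lambda$.

For $z\in A^r$, the fiber $\pi^{-1}(z)$ passes within $\ell\bar gr=r_0/2$ of such a point. It therefore contains an $(n-m)$-dimensional open ball of radius $r_0/2$ inside $\mathcal W$. Fubini's theorem gives $\operatorname{vol}(A^r)\le C\Lambda^{n-m}\operatorname{vol}(\mathcal W)$.

By (2), frame $i$ is inaccurate with probability at most
$$\delta/(2H)+C\Lambda^{b+n-m}/N,$$
which is at most $\delta/H$ for large $\Lambda$. A union bound and Lemma 1 complete the proof. ∎

### D Proof of Theorem 1

For the upper bound, test $E$ on a $\Delta_X/(4\Lambda)$-net of the ball of radius $R$. If all errors are at most $\Delta_X/2$, then every frame is accurate and Lemma 1 applies.

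For the lower bound, put $r:=(R+2)/\Lambda$ and assume $r\le1$. For a closed set $\mathcal K$ in the ball of radius $R$, define
$$E_{\mathcal K}(x):=\min\{1,\operatorname{dist}(x,\mathcal K)/r\}\,x.\tag{5}$$
This map is $\Lambda$-Lipschitz, vanishes on $\mathcal K$, and is the identity outside $\mathcal K^r$.

Run the scheme on $E=\mathrm{id}$, where it must accept. The seed determines $N$ queries. It also determines a *blind input*, which the returned controller applies when all frames read zero. If no query lies in $\mathcal K^r$, then the scheme also accepts $E_{\mathcal K}$ and returns the same controller.

Let $\mathcal K$ be the part inside the ball of a uniformly shifted cubic lattice, whose small spacing $d$ does not depend on $\Lambda$. Some query lies in $\mathcal K^r$ with probability at most $N(2r/d)^n$.

By Assumption 3, some nominal trajectory $x^\circ$ from $\mathcal C$ under the blind input $u$ reaches distance $d_0$ from $\mathcal S$. Choose $\xi(t)$, linear between frames, such that $\xi(0)=0$, $\|\xi\|\le\sqrt n\,d$, and each $x^\circ(t_i)+\xi(t_i)$ is a lattice point. Then $x:=x^\circ+\xi$ solves (1) with $G=\hat G$ and $F=\hat F+w(t)$, where
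$$w=\dot\xi+\hat F(x^\circ)-\hat F(x)+(\hat G(x^\circ)-\hat G(x))u=O(d).$$
For small $d$, this model is admissible and $x$ leaves $\mathcal S$. All frames along $x$ read zero, so $x$ is the closed-loop trajectory.

Averaging over the shift shows that the public risk is at least $1-N(2r/d)^n$. Hence $N\ge c\Lambda^n$. ∎

### E Proof of Proposition 3

Rescale the state so that $\bar g=1$, and write $\Delta:=\Delta_-$. We first build a discontinuous disturbance and then smooth it.

**Step 1: Pinning fields.** For a cubic lattice $\mathcal L$, let $d_{\mathcal L}(z)$ be the distance from $z$ to $\mathcal L$, and let $z_*$ be a nearest lattice point. Define
$$P_{\mathcal L}(z):=(z_*-z)/\max\{d_{\mathcal L}(z),r\}.$$
This field is $1/r$-Lipschitz in each Voronoi cell, and it points away from each face on both sides. Its distributional divergence is therefore at least $-n/r$.

Suppose that $\dot z=\lambda P_{\mathcal L}(z)+f(t)$ on an interval $I$. Then $\dot d_{\mathcal L}\le-\lambda+\|f\|$ at almost every time at which $d_{\mathcal L}>r$. Let $\lambda'<\lambda$ be such that $(\lambda-\lambda')|I|\ge\sup d_{\mathcal L}$. Integrate from the last time at which $d_{\mathcal L}\le r$, or over all of $I$ if there is none. At the end of $I$, this gives
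$$d_{\mathcal L}\le r+\int_I(\|f\|-\lambda')_+\,dt.\tag{6}$$

**Step 2: Localization.** The disturbance acts only in the windows $[t_i-\ell_0,t_i)$, where $\ell_0:=1/\log(1/r)$. Its norm will be at most $\Delta$. By Grönwall's inequality, the trajectory then stays within $O(\ell_0)$ of the nominal trajectory $x^\circ$, which proves claim 3. We use independent random parameters for each frame and describe one of them.

Tile $\mathbb R^n$ by a uniformly shifted grid of cubes of side $\ell_0^{1/2}$. Let $\chi\in[0,1]$ be a Lipschitz cutoff that vanishes on their boundaries and equals one at distance $\ell_0$ or more from them.

In a cube with center $x_c$, put $z:=x+(t_i-t)\hat F(x_c)$. Choose orthonormal coordinates $z=(z_\parallel,z_\perp)\in\mathbb R^m\times\mathbb R^{n-m}$ in which the first factor is the range of $\hat G(x_c)$. The disturbance is $\chi\cdot(w_\parallel,w_\perp)$, with
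$$w_\perp:=\varepsilon P_{\mathcal L_\perp}(z_\perp).$$
Here $\mathcal L_\perp$ is a uniformly shifted lattice of spacing $\ell_0^2$. Steps 4 and 5 give two choices of a constant $\varepsilon>0$ and of a field $w_\parallel$. In both, $\|w_\parallel\|\le\Delta-\varepsilon$ and the divergence of $w_\parallel$ is bounded below.

With probability $1-o(1)$, the point $x^\circ(t_i)$ is at least $\ell_0^{3/4}$ away from the boundary of its cube. The trajectory then stays in the part of this cube where $\chi=1$ throughout the window.

**Step 3: Smoothing and the unactuated directions.** Mollify the disturbance in $x$ to obtain an admissible model. This preserves its norm bound and a lower bound $-C(r)$ on its divergence.

By Liouville's formula, the density of $x(t)$ given the random parameters is bounded by a constant that depends on neither the mollification radius nor the input. Let $e'(t)$ be the mollification error along the trajectory. Since mollification converges in $L^1_{\rm loc}$, a sufficiently small deterministic radius gives $\mathbb E\int_0^T\|e'\|\le r^3$ for all inputs.

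Thus, with probability $1-o(1)$, we have in the window
$$\dot z=\hat G(x_c)u+(w_\parallel,w_\perp)+e+e',\qquad\|e\|=O(\ell_0^{1/2}),\qquad\int\|e'\|\le r^2.\tag{7}$$
All pathwise estimates below are made on this event.

The input term in (7) has no $\perp$ component. So (6) with $\lambda'=\varepsilon/2$ gives $d_{\mathcal L_\perp}(z_\perp(t_i))\le2r$. For a fixed point, the probability that $d_{\mathcal L_\perp}\le3r$ is at most
$$(6r/\ell_0^2)^{n-m}=r^{n-m-o(1)}.\tag{8}$$

For the actuated directions, fix $K\ge2$ and put $\ell_j:=\ell_0K^{-j}$. Let $J$ be the largest index with $\ell_J\ge r$, so that $K^J=r^{-1+o(1)}$. For $0\le j<J$, *stage $j$* is the interval $[t_i-\ell_j,t_i-\ell_{j+1})$. After the last stage, $w_\parallel=0$. In the next two steps we write $z$ for $z_\parallel$.

**Step 4: A small bias at every scale.** Take $K=16$, $\varepsilon=\lambda:=\Delta/2$ and $\omega_j:=\sqrt m/(16\ell_j)$. With independent uniform phases $\theta_{jk}$, set
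$$\varphi_j(z):=\sum_{k=1}^m\cos(\omega_jz_k+\theta_{jk}),\qquad w_j:=\frac{\lambda\nabla\varphi_j}{\omega_j\sqrt m}.$$
Use $w_\parallel=w_j(z)$ in stage $j$. Then $\|w_j\|\le\lambda$ and $\|\nabla\varphi_j\|\le m/(16\ell_j)$. The Lipschitz constant of $w_j$ is at most $\lambda/(16\ell_j)$.

Let $z^\circ$ agree with $z$ at the start of stage $j$ and satisfy $\dot z^\circ=\hat G(x_c)u$ until $t_i$. It does not depend on the phases of stage $j$ or of later stages. By (7), $\|z-z^\circ\|\le2\lambda\ell_j$ for small $r$, and
$$\Big\|z(t_i)-z^\circ(t_i)-\int_{\text{stage }j}w_j(z^\circ)\,dt\Big\|\le\lambda\ell_j\Big(\frac\lambda8+\frac1{16}+o(1)\Big).$$
The three terms come from replacing $z$ by $z^\circ$, from the later stages, and from $e+e'$.

Define
$$X_j:=\varphi_j(z^\circ(t_i))+\int_{\text{stage }j}\langle\nabla\varphi_j(z^\circ(t_i)),w_j(z^\circ(t))\rangle\,dt .$$
Since $\|\nabla^2\varphi_j\|\le\omega_j^2$ and $\lambda\le1/2$, Taylor's formula gives
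$$\varphi_j(z(t_i))\ge X_j-\frac{\lambda m}{16}\Big(\frac3{16}+o(1)\Big).$$

Now average $X_j$ over the phases of stage $j$. The first term has mean zero. The integrand has mean
$$\frac{\lambda}{32\ell_j}\sum_k\cos\big(\omega_j(z_k^\circ(t_i)-z_k^\circ(t))\big)\ge\frac{\lambda m}{32\ell_j}\Big(1-\frac1{512}\Big),$$
because $\|z^\circ(t_i)-z^\circ(t)\|\le\ell_j$. The stage has length $15\ell_j/16$, so the conditional mean of $X_j$ exceeds $0.46\,\lambda m/16$.

Moreover, $|X_j|\le2m$, and $X_j$ does not depend on later phases. Azuma's inequality shows that, with probability $1-o(1)$,
$$\sum_{j<J}\varphi_j(z(t_i))\ge\Delta mJ/256.\tag{9}$$

Moving a point by $r$ changes this sum by at most $m$. For a fixed point, Hoeffding's inequality bounds the probability that the sum reaches $\Delta mJ/512$ by
$$\exp(-2^{-19}\Delta^2mJ)=r^{c_0m\Delta^2-o(1)},\qquad c_0:=2^{-19}/\log16.\tag{10}$$

**Step 5: Cancelling the input on a random subspace.** Fix $\varepsilon\in(0,1/2)$, and put
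$$k:=\lfloor(\Delta-4\varepsilon)_+^2m\rfloor,\qquad K:=\tfrac\varepsilon2e^{\varepsilon^2m/4}.$$
Let $m$ be so large, depending only on $\varepsilon$, that $K\ge2$ and $14\sqrt m/\varepsilon\le K^\varepsilon$. We may assume $k\ge1$, since the exponent obtained below is otherwise negative.

For each stage, draw a uniformly random $k$-dimensional subspace of $\mathbb R^m$, with orthogonal projection $\Pi_j$. In it, draw a uniformly shifted cubic lattice $\mathcal L_j$ of spacing $\varepsilon\ell_j/\sqrt m$. In stage $j$, use
$$w_\parallel=(\Delta-\varepsilon)P_{\mathcal L_j}(\Pi_jz).$$

For a fixed vector $f$ with $\|f\|\le1$, we have $\mathbb E\|\Pi_jf\|\le\sqrt{k/m}\le\Delta-4\varepsilon$. For $m\ge4$, a 1-Lipschitz function on the unit sphere of $\mathbb R^m$ exceeds its mean by $\varepsilon$ with probability at most $e^{-\varepsilon^2m/4}$ [14].

Call stage $j$ *good* if $\|\Pi_j\hat G(x_c)u(t)\|>\Delta-3\varepsilon$ for a total time of at most $\ell_{j+1}$ in that stage. Given the input and the cube, these events are independent. By Markov's inequality, each has probability at least $1-\varepsilon/2$. So at least $(1-\varepsilon)J$ stages are good with probability $1-o(1)$.

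In a good stage, apply (6) with $\lambda'=\Delta-2\varepsilon$. This is allowed because $\sup d_{\mathcal L_j}\le\varepsilon\ell_j/2$. For small $r$ we have $\|e\|\le\varepsilon$, so the integral in (6) is at most $\ell_{j+1}$, apart from $e'$. After the stage, $z$ moves by at most $3\ell_{j+1}$, again apart from $e'$. Therefore
$$d_{\mathcal L_j}(\Pi_jz(t_i))\le6\ell_{j+1}\quad\text{for at least }(1-\varepsilon)J\text{ indices }j.\tag{11}$$

For a fixed point, the events $d_{\mathcal L_j}\le7\ell_{j+1}$ are independent. Each has probability at most $(14\sqrt m/(\varepsilon K))^k\le K^{-(1-\varepsilon)k}$. At least $(1-\varepsilon)J$ of them occur with probability at most
$$2^JK^{-(1-\varepsilon)^2kJ}\le r^{(1-\varepsilon)^2k-1-o(1)}.\tag{12}$$
Here $(1-\varepsilon)^2k-1\ge(\Delta^2-10\varepsilon)m-2$. Letting $\varepsilon$ tend to zero slowly with $m$ gives the exponent $m(\Delta^2-\varepsilon_m)$.

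**Step 6: The set $\mathcal K$.** Use whichever of Steps 4 and 5 gives the larger exponent, and note that $z(t_i)=x(t_i)$. In each closed cube, take the points that satisfy $d_{\mathcal L_\perp}\le2r$ together with (9) or (11), respectively. Let $\mathcal K$ be the union of these sets over all cubes and frames, intersected with the ball of radius $R$.

Claim 2 follows from the preceding steps. A fixed point is within $r$ of at most $2^n$ cubes, and the $\perp$ and $\parallel$ parameters are independent. Multiplying (8) by (10) or (12), and summing over these cubes and the frames, proves claim 1. ∎

### F Proof of Theorem 2

The upper bound is Proposition 2. For the lower bound, let $\beta'<\beta<n-m+b_-(\Delta_-)$, and consider a scheme with $N\le\Lambda^{\beta'}$ labels. Put $r:=(R+2)/\Lambda$.

As in Appendix D, the seed determines $N$ queries and a blind input. Independently, draw $x_0\sim\mu$ and draw $(\mathcal K,w)$ from Proposition 3. Let the pipeline be $E_{\mathcal K}$ from (5).

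By claim 1, all queries miss $\mathcal K^r$ with probability at least $1-Nr^\beta=1-o(1)$. The scheme then accepts and returns the same controller as for $E=\mathrm{id}$. By claim 2, all frames along the trajectory of the blind input read zero with probability $1-o(1)$. That trajectory is then the closed-loop trajectory. By claim 3 and Assumption 3, it leaves $\mathcal S$ with probability at least $p_0$ for large $\Lambda$.

The private risk is at least its average over $(E,F,x_0)$. It is hence at least $p_0-o(1)$, which exceeds $\delta$ for large $\Lambda$.

The last statements follow from $\Delta_-=\Delta_+=\Delta$ and $(\sqrt m\Delta+1)^2\le m\Delta^2+2\sqrt m+1$. ∎

### G Proof of Theorem 3

Fix $E$, $F$ and $G$. Let $\epsilon$ be the probability that one demonstration contains a frame with error above $\Delta_X/2$. If $\epsilon>\log(1/\delta)/N$, we accept with probability at most $\delta$. So assume that $\epsilon\le\log(1/\delta)/N$.

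Let $A_i$ be the event that frame $i$ is the first inaccurate frame of the deployed trajectory $x$. By Lemma 1, it suffices to show $\mathbb P(A_i)\le\delta/H$.

We couple $x$ to a nominal expert trajectory $x'$ with the same initial state and with probe steps $\zeta'=\zeta+\xi$. Call a step *corrected* if it is the first step of one of the first $i$ probes, or if it belongs to probe $i$. On a corrected step of duration $\lambda$, set
$$\xi:=\hat G(x')^{-1}(x-x')/\lambda,$$
evaluated at the start of the step. Set $\xi=0$ if this vector has norm above $s$, and on all other steps.

Write $D:=x-x'$, and consider times up to $t_i$ on the event $A_i$. Suppose that so far $\|D\|\le\bar\Delta$ and no shift has been discarded. The held inputs then differ by at most $2L_\kappa\bar\Delta$. For a constant $C_1$ that depends only on $(g,\bar g,L,M,L_\kappa)$, we obtain:

- Outside corrected steps, $\|\dot D\|\le C_1\bar\Delta$.
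- On a corrected step that starts with $D=D_0$, we have $\|\dot D+D_0/\lambda\|\le C_1\bar\Delta$. Here we use that $\hat G(x')$ changes by at most $LM\lambda$ during the step.

A corrected step thus ends with $\|D\|\le C_1\bar\Delta\lambda$. Each probe starts with $\|D\|\le2C_1\bar\Delta\tau$, and $\|D\|\le3C_1\bar\Delta\tau$ at all times. All shifts have norm at most
$$s:=4C_1\bar\Delta/(g\eta).$$
Choose $c\le\min\{1,1/(4C_1)\}$ so small that $s\le1/8$. Both suppositions then persist until $t_i$.

The last step and the final pause of probe $i$ each have duration $2^{-J}\eta\tau$. Hence
$$\|D(t_i)\|\le2C_1\bar\Delta\,2^{-J}\eta\tau\le2^{-J}\le\Delta_X/(4\Lambda).$$
On $A_i$, the error of $E$ at $x'(t_i)$ therefore exceeds $\Delta_X/2$.

Under $\mu_0\otimes q^\otimes$, the trajectory $x'$ is a demonstration, so this event has probability at most $\epsilon$. Apply (4) conditionally on $x_0$, with $k_1\le H+J$ and $k_0\le HJ$, and then use Jensen's inequality. This gives
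$$\mathbb P(A_i)^2\le\exp\!\big(C\bar\Delta^2(nH+nJ+HJ)\big)\,\epsilon\le(\delta/H)^2 .\qquad∎$$
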